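# EXACT WEAK-SIGNAL THRESHOLDS FOR COUNTING AND LEARNING GENERIC HIDDEN CLIQUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Liu gave a spectral condition for detecting cliques that each have their own size, in-weight and out-weight. It requires a signal-to-noise ratio $\epsilon$ bounded away from zero. We determine how far below this condition the clique structure can still be inferred. We take $N$ nodes with independent memberships, a fixed number of cliques, a known background density and signal scale, and $\epsilon\to0$. For $K\ge3$, some estimator consistently counts the cliques of almost every model with at most $K$ cliques if and only if $N\epsilon^{2e}\to\infty$, where $e$ is the least positive integer with $\binom{e+2}{2}>3K+3$. The single exception is $K=4$, where $e=4$. For learning the parameters of almost every model with $k\ge3$ cliques, the same holds with $3k+6$ in place of $3K+3$. Here the single exception is $k=7$, where $e=7$.

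***Index Terms***— Community detection, lower bounds, tree densities, polynomial interpolation

## 1. INTRODUCTION

This paper asks how faint a set of cliques can be before a noisy graph stops revealing its structure. We use the model of Liu and Liu [9], in which two cliques are linked with the average of their out-weights. Their procedure partitions the graph, estimates sizes and weights from the partition, and selects the number of cliques by a spectral condition. We study the regime in which no partition is informative.

Existing guarantees for the number of communities typically need a signal at or above the spectral scale [8, 14]. Jin, Ke, Luo and Wang [8] show that this scale is necessary in the worst case. For low-degree tests, counting is as hard as recovery in certain models whose tree moments agree [12, 13]; see [6] for the blindness of tree statistics to such differences. Unequal degrees are known to help [17], and subgraph densities identify generic block models [3]. The method of [7] does so with stars and bistars of up to $2k-1$ edges. These works do not give the threshold for a generic model.

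Two questions therefore remain: 1) What signal is needed to count the cliques? 2) What signal is needed to learn their sizes and weights? For estimators that must succeed at almost every model, we answer both exactly. Each threshold has the form $\epsilon=N^{-1/(2e)}$ with $e=\sqrt{6k}+O(1)$.

The square root comes from the averaged out-weights. Each clique acts as a point in the plane, and trees with at most $e\ge6$ edges reveal all but six of the moments of degree at most $e$ of these points. Our two exceptions are counterparts of classical ones for plane quartics and sextics [1, 5]. Lemmas 4 and 6 adapt Terracini's tangent-space method, as developed in [4]. Lemma 8 is a counterpart, for real points and positive weights, of Mella's non-uniqueness theorem [10]. The principle that the first separating moment sets the rate comes from mixture estimation and orbit recovery [2, 16].

Section 2 gives the model and its planar form. Section 3 proves the thresholds, Section 4 tabulates them, and Section 5 concludes.

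## 2. PROBLEM FORMULATION AND PRELIMINARIES

A $k$-clique model $\theta$ consists of a positive probability vector $\pi$ and reals $w_a^{in}>w_a^{out}$, $a\in[k]$. These models form a set $\Theta_k$ of dimension $3k-1$, which carries Lebesgue measure. Put
$$B_{aa}=w_a^{in},\qquad B_{ab}=\tfrac12(w_a^{out}+w_b^{out})\quad(a\ne b).$$
Nodes receive independent labels $x_i\sim\pi$. Given the labels, the edges $A_{ij}$ are independent with means
$$p+\gamma B_{x_ix_j},\qquad \gamma=\epsilon\sqrt{p/N}.$$
Write $\mathbb P_\theta$ for the law of $A$. Throughout, $\theta$ is fixed, while $p\in[1/N,1/2]$ and $\epsilon\to0$ are known sequences. In the condition $\bar C_{-1}\le\sqrt{N/\bar d}$ of [9] we have $\bar C_{-1}\asymp1/\gamma$ and $\bar d\sim p$, so that condition fails by a factor of order $1/\epsilon$.

We consider two targets. In *counting*, the target is $k$, on $\Theta_1\cup\dots\cup\Theta_K$. In *learning*, it is $\theta$ up to relabeling, on $\Theta_k$. A target is *estimable* if a single sequence of estimators converges to it in probability at almost every model.

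The density of a forest $T$ is $t(T)=\mathbb E\prod_{uv\in T}B_{x_ux_v}$. Let $\Phi_e(\theta)$ list the densities of the trees with $1,\dots,e$ edges. For $e=3,4,5$ it has $4,7,13$ entries.

Write $\langle h\rangle=\sum_a\pi_ah_a$, and let matrices act by $(Bh)_a=\sum_b\pi_bB_{ab}h_b$. Define
$$c=\langle B1\rangle,\qquad g=B1-c,\qquad \lambda_a=\pi_a(w_a^{in}-w_a^{out}),\qquad z_a=(\lambda_a,g_a).$$
Then $(c,\pi,z)$ are smooth coordinates on $\Theta_k$, with $z$ subject only to $\lambda_a>0$ and $\langle g\rangle=0$. Substitution gives
$$B_{ab}=c+g_a+g_b+R_{ab},\qquad R_{ab}=\frac{\lambda_a}{\pi_a}1_{a=b}-\lambda_a-\lambda_b+\langle\lambda\rangle.\tag{1}$$
As an operator, $R$ centers a function, multiplies it by $\lambda$, and centers again.

For a polynomial $F(\lambda,g)$, let $\omega(F)$ be the largest value of $i-j$ over its monomials $\lambda^ig^j$. Like the degree, $\omega$ is additive under products. For $e\ge4$ put
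$$V_e=\{F:\deg F\le e,\ \omega(F)\le e-4\},\qquad D_e=\dim V_e=\binom{e+2}2-6.$$
Let $\Psi(w,z)=\sum_aw_a\mathrm{ev}_{z_a}\in V_e^*$, where ev denotes evaluation, and let $M_e(\theta)=(c,\Psi(\pi,z))$. Write $m_{ij}=\langle\lambda^ig^j\rangle$ and $\mu_j=m_{0j}$.

**Proposition 1.** *Let $e\ge4$.*

*(a) $\Phi_e$ is a polynomial function of $M_e$, the same for all $k$.*

*(b) Where $g$ takes at least three values, $M_e$ is a rational function of $(\Phi_e,m_{11})$, and of $\Phi_e$ alone if $e\ge6$.*

*Proof.* For a tree $S$ and integers $n_v\ge0$, call $\mathbb E\prod_vg_{x_v}^{n_v}\prod_{uv\in S}R_{x_ux_v}$ a *decorated density* of size $|E(S)|+\sum n_v$. By (1) and $g=B1-c$, the vector $\Phi_e$ and the list consisting of $c$ and the decorated densities of size at most $e$ are polynomial functions of each other. Since $R1=0$ and $\langle g\rangle=0$, we may assume that $n_v\ge1$ at every leaf and that $\sum n_v\ge2$.

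(a) Expand each $R$ by (1). Each term is, up to sign, a product of moments $m_{ij}$ of total degree at most $e$. A factor with $j\ge2$ satisfies $i-j\le e-4$. If every edge takes the diagonal term, there is a single factor, and it has $j\ge2$.

Otherwise two leaves contribute to different factors. In a nonzero term both factors have degree at least two, because $m_{01}=0$. Thus a factor with $j=1$ has degree at most $e-2$, and one with $j=0$ has degree at most $e-4$. Again $i-j\le e-4$.

(b) We recover the moments by induction on $i$, treating $m_{11}$ as known. The $\mu_j$ are decorated densities. Modulo products of moments of smaller $\lambda$-degree, which are known by (a) and induction,
$$\langle g^rR^ig^s\rangle\equiv m_{i,r+s}-\mu_rm_{is}-\mu_sm_{ir}+\mu_r\mu_sm_{i0}\qquad(r,s\ge1,\ i+r+s\le e),\tag{2}$$
$$\langle g\,(Rg)(R^{i-1}g)\rangle\equiv m_{i3}\qquad(2\le i\le e-3).\tag{3}$$
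Comparing (3) with (2) at $(r,s)=(1,2)$ gives $m_{i1}$ for $i\le e-3$. Then (2) at $(1,j-1)$ gives $m_{ij}$ for $j\ge2$, and (2) at $(2,2)$ gives $m_{i0}$ for $i\le e-4$.

It remains to find $m_{11}$ when $e\ge6$. Write $[r,s]=\langle g^rRg^s\rangle$, so that $m_{12}=[1,1]$. The combinations $[2,2]-[1,3]$ and $[2,3]-[1,4]+\mu_2[1,2]$ reveal
$$\mu_2^2m_{10}+\mu_3m_{11}\quad\text{and}\quad\mu_2\mu_3m_{10}+(\mu_4-\mu_2^2)m_{11}.$$
The determinant of this system is $\mu_2$ times the Gram determinant of $1,g,g^2$, which is positive. □

## 3. TREE ANALYSIS OF HETEROGENEOUS CLIQUES

### 3.1. From the graph to tree densities

We begin with the statistical tool. Its proof uses information percolation [11] and a recursion along self-avoiding walks, as in [15].

**Lemma 2.** *Let $e\ge2$ and $\Phi_{e-1}(\theta)=\Phi_{e-1}(\theta')$. For small $\epsilon$,*
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})^2\le C(N\epsilon^{2e}+\epsilon^2),$$
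*where $C$ depends only on $\theta,\theta',e$.*

*Proof.* For a set $\mathcal G$ of node pairs, let $A_{\mathcal G}$ be the corresponding entries, and let $\mathcal G-i$ omit the pairs containing $i$. For bounded $\beta,\beta'$, the $\chi^2$ bound gives
$$\mathrm{KL}\big(\mathrm{Ber}(p+\gamma\beta)\,\|\,\mathrm{Ber}(p+\gamma\beta')\big)\le C\epsilon^2(\beta-\beta')^2/N.\tag{4}$$

*Step 1: labels are nearly independent.* Suppose $U,Y$ are functions of the labels and of entries other than $A_{ij}$, and $Y$ includes $x_i$. By (4) and Pinsker's inequality,
$$I(U;A_{ij}\mid Y)\le\eta\, I(U;x_j\mid Y),\qquad\eta=C\epsilon^2/N.\tag{5}$$
Let $\Delta$ be the maximum of $I(x_u;x_v\mid A_{\mathcal G},x_S)$ over $u\ne v$, $\mathcal G$ and node sets $S$. We may take $u,v\notin S$. Given $(A_{\mathcal G-v},x_S)$, reveal $x_v$, which is independent of $x_u$. Then reveal the entries $A_{vj}$ in $\mathcal G$ one at a time. The chain rule and (5) give $\Delta\le\eta(N\Delta+\log k)$, where the last term accounts for $j=u$. Hence $\Delta=O(1/N)$.

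*Step 2: a recursion for the posterior.* Put $y_{ij}=\gamma(A_{ij}-p)/(p(1-p))$, so that $|y_{ij}|\le\epsilon$. Given the labels, $y_{ij}$ has mean and second moment $O(\epsilon^2/N)$. Let $\xi_j$ be functions of $A_{\mathcal G-i}$ with $\|\xi_j\|_q\le\delta$, where $q\ge2$. Apply Rosenthal's inequality conditionally on the labels and $A_{\mathcal G-i}$, and then Jensen's inequality. Under either model this gives
$$\Big\|\sum_jy_{ij}\xi_j\Big\|_q\le C\epsilon\delta,\qquad\Big\|\sum_j|y_{ij}|^l|\xi_j|\Big\|_q\le C\epsilon^l\delta\quad(l\ge2).\tag{6}$$

Write $B(\cdot,\cdot)$ for the bilinear extension of $B_{ab}$ to distributions. For $s\in[0,1]$ define $\nu_i^{\mathcal G,0}=\pi$ and
$$\nu_i^{\mathcal G,n}(a)\propto\pi_a\prod_{j:\,ij\in\mathcal G}\big(1+sy_{ij}B(a,\nu_j^{\mathcal G-i,n-1})\big).\tag{7}$$

Take $s=1$, work under $\theta$, and let $\rho_i^{\mathcal G}$ be the posterior of $x_i$ given $A_{\mathcal G}$. Given $(x_i,A_{\mathcal G-i})$, compare the law of the row $(A_{ij})_{ij\in\mathcal G}$ with the product of its marginals. By the chain rule, the expected divergence is a sum of at most $N^2$ conditional mutual informations between two entries. Using (5) twice bounds it by $N^2\eta^2\Delta=O(1/N)$.

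Under the product law, the posterior of $x_i$ is (7) with inputs $\rho_j^{\mathcal G-i}$. By the chain rule and Pinsker's inequality, it is within $O(N^{-1/2})$ of $\rho_i^{\mathcal G}$ in $L^2$. The map from log-weights to normalized weights has bounded derivatives of every order, and
$$\log(1+y\beta)-\log(1+y\beta')=y(\beta-\beta')+O(y^2|\beta-\beta'|).$$
By (6), the errors $\delta_n=\max_{i,\mathcal G}\|\rho_i^{\mathcal G}-\nu_i^{\mathcal G,n}\|_2$ therefore satisfy $\delta_n\le CN^{-1/2}+C\epsilon\delta_{n-1}$. Put $b(s)=B(\nu_u^{\mathcal G,e},\nu_v^{\mathcal G,e})$. Together with Step 1, this yields
$$\big\|\mathbb E[B_{x_ux_v}\mid A_{\mathcal G}]-b(1)\big\|_2=O(N^{-1/2}+\epsilon^e).\tag{8}$$
The same holds under $\theta'$ for the predictor $b'$ built from $\theta'$.

*Step 3: the predictors are close.* We claim that $\|\partial_s^r\nu_i^{\mathcal G,n}\|_q=O(\epsilon^r)$ under either model, for fixed $r,q,n$ and uniformly in $s,i,\mathcal G$. Use induction on $n$. The quantity $\zeta_j=sB(a,\nu_j^{\mathcal G-i,n-1})$ has $\|\partial_s^r\zeta_j\|_q=O(\epsilon^{r-1})$ for $r\ge1$. The $r$th derivative of $\log(1+y_{ij}\zeta_j)$ is a combination of terms
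$$\Big(\frac{y_{ij}}{1+y_{ij}\zeta_j}\Big)^l\prod_{h=1}^l\partial_s^{r_h}\zeta_j,\qquad r_h\ge1,\quad\sum_h r_h=r.$$
By Hölder's inequality the product has norm $O(\epsilon^{r-l})$. By (6) the sum over $j$ has norm $O(\epsilon^r)$; for $l=1$, write the prefactor as $y_{ij}+O(y_{ij}^2)$. The chain rule for the normalization completes the induction. Consequently the $r$th derivatives of $b$ and $b'$ have norm $O(\epsilon^r)$.

Unroll (7) from $u$ and from $v$ into two disjoint trees, and let $f$ be a new edge joining their roots. The recursion is exact on a tree, so
$$b(s)=\frac{\sum_Ss^{|S|}y^S\,t(S\cup f)}{\sum_Ss^{|S|}y^S\,t(S)}.$$
Here $S$ ranges over edge subsets of the two trees, and $y^S$ is the product of the corresponding $y_{ij}$. Taylor coefficients of order at most $e-2$ involve only forests with at most $e-1$ edges. They agree for $b$ and $b'$, since $t$ is multiplicative over components. Taylor's formula with integral remainder gives $\|b(1)-b'(1)\|_2=O(\epsilon^{e-1})$.

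*Step 4: a common reference law.* Order the pairs. Let $\mathbb Q$ draw $A_{uv}$ with probability $p+\gamma b(1)$, where $\mathcal G$ is the set of earlier pairs. By the chain rule, (4), (8) and Step 3, both $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)$ and $\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb Q)$ are at most $CN\epsilon^2(N^{-1}+\epsilon^{2e-2})$. Pinsker's inequality finishes the proof. □

Inequality (5) also gives $I(x_u;A\mid x_{[N]\setminus u})=O(\epsilon^2)$, and hence $I(x_u,x_v;A)=O(\epsilon^2)$. Thus the graph gives no asymptotic advantage in deciding whether two given nodes share a clique.

Say that order $e$ *determines* a target if, on some set of full measure, models with equal $\Phi_e$ have equal targets.

**Lemma 3.** *If $e\ge2$ is the least order that determines a target, then the target is estimable if and only if $N\epsilon^{2e}\to\infty$.*

*Proof.* Suppose $\tau=(N\epsilon^{2e})^{-1/2}\to0$. Estimate $t(T)$ by averaging $\prod_{uv\in T}(A_{\phi(u)\phi(v)}-p)/\gamma$ over injections $\phi$. Split each factor into its mean given the labels and centered noise, whose variance is $O(N/\epsilon^2)$.

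The noiseless term is a bounded U-statistic, equal to $t(T)+O_P(N^{-1/2})$. In a term with $j\ge1$ noise edges, two injections are uncorrelated unless the images of those edges coincide. The edges span at least $j+1$ nodes, so the second moment is $O(N^{-j-1}(N/\epsilon^2)^j)=O(\tau^2)$. Thus $\hat\Phi_e=\Phi_e+O_P(\tau)$.

Exhaust the determining set, up to a null set, by increasing compact sets. From the first of these that contains a model with $|\Phi_e-\hat\Phi_e|\le\sqrt\tau$, choose such a model and output its target. Compactness gives consistency.

Conversely, suppose $N\epsilon^{2e}$ is bounded along a subsequence and the target is estimable. Let $\Omega$ consist of the models $(\pi,B)$ such that the estimator is consistent at $(\pi,B/n)$ for all integers $n\ge1$. This set has full measure, so it contains two models with equal $\Phi_{e-1}$ and different targets. Apply Lemma 2 with $\epsilon/n$. For large fixed $n$, the rescaled models are eventually within total variation $1/2$ along the subsequence. This contradicts consistency. □

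### 3.2. Counting the cliques

Call $F$ *singular* at a point if $F$ and $\nabla F$ vanish there. Let $L(z)\subseteq V_e$ consist of the polynomials singular at every $z_a$. For positive weights, differentiation gives
$$\operatorname{im}d\Psi=L(z)^\perp,\qquad\operatorname{im}dM_e=\mathbb R\times\big(L(z)\oplus\operatorname{span}(1,g)\big)^\perp.\tag{9}$$
Thus $M_e$ has rank $D_e-\dim L(z)-1$. *Generic* means outside a proper algebraic subset. For $k\ge2$, almost every model has generic $z$.

**Lemma 4.** *Let $e\ge4$ and let $z_1,\dots,z_k$ be generic.*

*(a) If $3k\ge D_e$ and $(e,k)\ne(4,3)$, then $L(z)=0$.*

*(b) If $3k<D_e$, $e\ge6$ and $(e,k)\ne(6,7)$, then some $F\in L(z)$ has an isolated singularity at every $z_a$, and $\Psi$ has rank $3k$.*

*Proof.* Call $(e,k)$ *rigid* if such an $F$ exists for generic $z$. Rigidity passes to smaller $k$.

Rigidity forces rank $3k$. Otherwise the constant rank theorem gives a nonconstant curve in a generic fiber of $\Psi$. Along it the tangent space of the image, and hence $L(z)$, is constant. The isolated singularities keep $z$ fixed, and independence of the evaluations then keeps the weights fixed, a contradiction. Since $L(z)\neq0$, rigidity also implies $3k<D_e$.

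Now suppose that $L(z)\ne0$ generically and $(e,k)$ is not rigid. Over $\mathbb C$, the pairs $(z,F)$ with $z$ generic and $F\in L(z)$ form an irreducible vector bundle. The condition that a repeated factor of $F$ vanishes at $z_a$ is constructible. By symmetry it holds generically for every $a$ or for none. A polynomial has finitely many singular points off its repeated factors, so the second case would give rigidity. Hence generically $F=G^2H$, where $G$ vanishes at all the $z_a$.

Put $m=\lfloor e/2\rfloor$. Since $\omega(H)\ge-\deg H$, either $\deg G<m$ or $G$ belongs to
$$U_e=\{G:\deg G\le m,\ \omega(G)\le e-m-2\}.$$
The dimension of $U_e$ is $\binom{m+2}2-1$ for odd $e$ and $\binom{m+2}2-2$ for even $e$. Both exceed $\binom{m+1}2$, the dimension of the polynomials of degree less than $m$. So no such $G$ exists when $k\ge\dim U_e$.

The cases $(6,6)$ and $(8,12)$ are also impossible. There $k\ge\binom{m+1}2$ forces $\deg G=m$, so $F$ is a square. These squares form sets of dimension $2$ and $1$, whereas $\dim L(z)\ge4$ and $3$ respectively.

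Let $k_0=\lceil D_e/3\rceil$. The difference $D_e/3-\dim U_e$ equals $m(m+1)/6-1$ for odd $e$ and $(m+1)(m-4)/6$ for even $e$. Hence $k_0\ge\dim U_e$ for $e\ge5$, while $\dim U_4=4$. In (a), a nonzero $L(z)$ would therefore imply rigidity and $3k<D_e$, a contradiction. Also $k_0-1\ge\dim U_e$ for $e=7$ and $e\ge9$. Together with the cases $(6,6)$ and $(8,12)$, this proves (b). □

**Theorem 5.** *For $K\ge3$, let $e_K$ be the least positive $e$ with $\binom{e+2}2>3K+3$, except that $e_4=4$. The number of cliques is estimable on $\Theta_1\cup\dots\cup\Theta_K$ if and only if $N\epsilon^{2e_K}\to\infty$.*

*Proof.* We apply Lemma 3. The sequence $e_k$ is nondecreasing. We first separate almost every $k$-clique model from all models with fewer cliques.

For $k\le4$, the Gram matrix of $1,g,g^2,Rg$ is a function of $\Phi_4$. These functions span the same space as $1,g,g^2,\lambda g$. Its rank is therefore always at most $k$, and generically equal to $k$.

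For $k=5$, Lemma 4(a) and (9) give $M_5$ rank $14$. By Proposition 1(b), $\Phi_5$ has generic rank at least $13$, while smaller models have at most $11$ parameters.

For $k\ge6$, take $e=e_k\ge6$. Then $3(k-1)<D_e$, so $L\ne0$ for $k-1$ points, and one more generic point lowers its dimension. By (9) and Proposition 1, the generic rank of $\Phi_e$ on $\Theta_k$ exceeds the dimension of the image of each smaller $\Theta_j$. Thus order $e_K$ determines the count.

For the lower bound, replace one clique by two of half the size at the same point $z_a$. This smooth map $\Theta_j\to\Theta_{j+1}$ preserves every $M_e$ and $\Phi_e$. If one of these maps is a submersion somewhere on $\Theta_j$, it is therefore a submersion on $\Theta_{j+1}$ with the same value. The images of any two full-measure subsets then intersect.

For $K\ge5$, $j=K-1$ and $e=e_K-1$, Lemma 4(a) makes $M_e$ a submersion into the affine space given by $\langle1\rangle=1$ and $\langle g\rangle=0$. For $K=3,4$, use $\Phi_3$ on $\Theta_2$. It has rank four because $c,\mu_2,\mu_3,m_{12}$ vary freely there. □

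### 3.3. Identifying the clique parameters

Call two models *twins at order $e$* if they have equal $\Phi_e$ and are not relabelings of each other.

**Lemma 6.** *If $k\ge3$, $3k<D_e$, $e\ge6$ and $(e,k)\ne(6,7)$, then order $e$ determines the model.*

*Proof.* By Proposition 1(b) we may work with $M_e$, which is generically an immersion by Lemma 4(b). Its image is semialgebraic, so it is a manifold outside a set of smaller dimension. Discard the preimage of that set and all models with nongeneric $z$. If two remaining models $\theta,\theta'$ have the same image, their neighborhoods parametrize the same piece of this manifold.

Move $\pi'$ along a segment in $\Theta_k$ with $c'$ and $z'$ fixed, and let $\theta(t)$ be the corresponding path through $\theta$. By (9), $L(z(t))\oplus\operatorname{span}(1,g)$ is constant. Take $F$ from Lemma 4(b). Then $F-\alpha(t)-\beta(t)g\in L(z(t))$ for smooth $\alpha,\beta$ vanishing at $0$. Differentiating its value at $z_a(t)$ gives $\dot\alpha+\dot\beta g_a(t)=0$ for every $a$. Hence $\alpha=\beta=0$, and the isolated singularities force $z(t)=z$.

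The weights $\pi'$ so obtained span $\{w:\sum w_ag'_a=0\}$. For $a\ne b$ we therefore have a relation
$$g'_b\,\mathrm{ev}_{z'_a}-g'_a\,\mathrm{ev}_{z'_b}=\sum_d\kappa_d\,\mathrm{ev}_{z_d}.$$
Let $\ell=0$ be the line through $z'_a$ and $z'_b$, and test the relation on $\ell V_{e-1}\subseteq V_e$. Since $k\le D_{e-1}$, the generic evaluations are independent on $V_{e-1}$. So $\kappa_d=0$ unless $z_d$ is on the line.

At most four points remain, and distinct points on this line have distinct $g$. Cubics in $g$ separate them. As $g'_b\ne0$, the point $z'_a$ must be one of the $z_d$. Thus the two sets of points agree, and so do their weights. □

Next we construct twins. Since $V_e$ is invariant under translation of $\lambda$, we may ignore the constraint $\lambda_a>0$. Listing monomials shows that, on the curve $\lambda=g^3$,
$$V_6\text{ restricts to }\operatorname{span}(1,g,\dots,g^{12},g^{14}),\qquad U_6\text{ to }\operatorname{span}(1,g,\dots,g^5,g^7).\tag{10}$$

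**Lemma 7.** *Every model in some nonempty open subset of $\Theta_7$ has a twin at order six.*

*Proof.* By Hermite interpolation, the moments of orders $0,\dots,13$ are local coordinates on positive seven-atom measures on the line. Start from a symmetric probability measure and perturb only its thirteenth moment. The result $\sigma$ and its mirror image $\sigma'\ne\sigma$ are centered, and they share the moments of orders $0,\dots,12,14$. Place both on the curve $\lambda=g^3$. By (10) they agree on $V_6$.

Let $q$ be the monic polynomial whose roots are the atoms of $\sigma$. These roots have nonzero sum. Otherwise $q^2$ has no $g^{13}$ term, so $\sigma'(q^2)=\sigma(q^2)=0$, which forces $\sigma'=\sigma$. The same holds for $\sigma'$.

By (10), the seven points of $\sigma$ therefore impose independent conditions on the eight-dimensional space $U_6$. Every nearby model $\theta$ thus lies on a curve $G_\theta=0$, with $G_\theta\in U_6$ close to $\lambda-g^3$. We have $V_6=G_\theta U_6\oplus V'$ for a fixed space $V'$ of dimension $14$.

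Consider the map from seven weighted points on $\lambda=g^3$ to their $V'$-moments. Its derivative at $\sigma'$ is invertible, because no nonzero polynomial in the first space in (10) has double roots at all seven atoms. The implicit function theorem gives a measure near $\sigma'$, supported on $G_\theta=0$, with the same $V'$-moments as $\theta$. Both measures annihilate $G_\theta U_6$, so they agree on $V_6$. With equal $c$, they are twins by Proposition 1(a). □

**Lemma 8.** *If $3k=D_e$ and $e\ge6$, then almost every model in some nonempty open subset of $\Theta_k$ has a twin at order $e$.*

*Proof.* We will find distinct points $z_a$, a partition $[k]=I\cup J$ with $I\neq\emptyset$, and $F\in L(z)$ such that:

1. The Hessian of $F$ is positive definite at the points of $I$.
2. The values at all points and the gradients at the points of $J$ are independent functionals on $V_e$.
3. The coordinate $g$ takes both signs on $J$, or on $I$ if $J$ is empty.

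To see that this suffices, choose positive weights with $\sum w_ag_a=0$, of order $1$ on $I$ and of order $W$ on $J$. Perturb the weights by $\Delta w$ and the points by $\xi$, and let $\delta$ be the change in $\Psi$. In a small ball, property 2 gives
$$|\Delta w|+W|\xi_J|\le C(|\delta|+|\xi_I|),$$
with $C$ independent of $W$. For large fixed $W$, property 1 then gives, with a constant $\kappa>0$,
$$\delta(F)\ge2\kappa|\xi_I|^2-CW|\xi_J|^2\ge\kappa|\xi_I|^2-|\delta|^2.$$
So $\delta=0$ only at the center of the ball, and some arbitrarily small values of $\delta$ are not attained. The Brouwer degree of $\Psi$ on the ball is therefore zero near the image of the center.

A regular point near the center cannot be the only preimage of its value, since the degree would then be $\pm1$. By Lemma 4(a), every point with generic $z$ is regular. The second preimage has the same total mass and the same mean of $g$. Normalizing the mass gives the required twins.

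Since $3k=D_e$ implies $3\nmid e$, three constructions suffice.

*Case $e=2m\ge8$.* Let $q$ be the Chebyshev polynomial of degree $m$, and take distinct $s_1,\dots,s_{m-1}\in(0,1)$. Put
$$G=g\prod_i(\lambda-s_i),\qquad F=G^2+(\lambda-q(g))^2\in V_e.$$
The curves $G=0$ and $\lambda=q(g)$ cross transversally at $m^2-m+1$ points. This is at least $k$ because $(m-2)(m-4)\ge0$. Choose $k$ of them, with both signs of $g$, and let $J=\emptyset$. The polynomials $G/g$ and $r(g)G/(\lambda-s_i)$ with $\deg r<m$ lie in $V_e$ and verify property 2.

*Case $e=2m+1\ge11$.* Put
$$G=(g-1)\prod_{i=1}^{m-1}(\lambda-i),\qquad G'=(g-2)\prod_{j=1}^{m-1}\big(g-\lambda-j+\tfrac52\big),$$
and $F=g(G^2+G'^2)\in V_e$. The two families of lines cross at $m^2-1$ distinct points, and $m^2-1\ge k$ because $m\ge5$. Only $(1,-\frac12)$ has $g\le0$. Let $J$ consist of $(1,-\frac12)$ and $(2,\frac32)$, and let $I$ consist of any $k-2$ others.

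For each point, the product of the $2m-2$ lines missing it lies in $V_e$ and vanishes at all the other points. For a point of $J$, this product is singular at the other point of $J$, and it stays in $V_e$ after multiplication by any affine function. This verifies property 2.

*Case $e=7$, $k=10$.* Let $I$ be the points of $\lambda=g^3$ with $g_a\in\{-7,-6,-5,-4,-3,21\}$. The polynomial $(g+2)(g-10)\prod_{a\in I}(g-g_a)^2$ has no $g^{13}$ term, so it is the restriction of some $H\in V_6$. By (10), we can add an element of $(\lambda-g^3)U_6$ to make $H$ singular on $I$. For small $t>0$ put
$$\ell=\lambda-73g-72,\qquad F=\ell\cdot\big((\lambda-g^3)^2+tH\big)\in V_7.$$
On the curve, $\ell=(g+8)(g+1)(g-9)$, which is positive on $I$. The second derivative of $H$ along the curve is also positive there. This gives property 1.

The line $\ell=0$ meets the curve at $g=-1$ and $g=9$, where $H<0$. The second factor of $F$ therefore has two zeros on this line near each of these points. Let $J$ be these four singular points of $F$.

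For property 2, use $r_0(g)+\ell r_1(g)+\ell^2r_2(g)\in V_7$, with degrees at most $7,3,5$. Successively, $r_0$ prescribes the values and the derivatives along the line on $J$, $r_1$ the transverse derivatives, and $r_2$ the values on $I$. □

**Theorem 9.** *For $k\ge3$, let $f_k$ be the least positive $e$ with $\binom{e+2}2>3k+6$, except that $f_7=7$. The sizes, in-weights and out-weights are estimable on $\Theta_k$, up to relabeling, if and only if $N\epsilon^{2f_k}\to\infty$.*

*Proof.* For $k\ge5$, order $f_k$ determines the model by Lemma 6. For $k=3,4$, the first $k$ of the functions $1,g,g^2,Rg$ generically form a basis. Its Gram matrix, and the matrices of $R$ and of multiplication by $g$, are determined by $\Phi_5$. Decomposing $1$ into eigenvectors of multiplication by $g$ gives the clique indicators. We obtain $\pi$, $g$ and $R$, hence $B$ and the weights.

Now let $e=f_k-1$, and let $\Omega$ be any set of full measure. By Lemma 3 it suffices to find twins in $\Omega$.

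If $\Phi_e$ has generic rank less than $3k-1$, the constant rank theorem and Fubini's theorem give a fiber that meets $\Omega$ in an infinite set. This covers $k=3,4$, since $\Phi_4$ has seven entries, and $k=5,6$, since $\Phi_5$ has thirteen. By Proposition 1(a) it also covers $D_e<3k$.

Otherwise $\Phi_e$ is generically an immersion, and Lemma 7 or Lemma 8 applies. The set $\Phi_e(\Theta_k\setminus\Omega)$ has zero $(3k-1)$-dimensional measure, so its preimage is null. Thus almost every model has all its twins in $\Omega$. The models that have a twin form a set of positive measure, so $\Omega$ contains twins. □

## 4. NUMERICAL VALUES AND COMPARISON

Table 1 evaluates the two theorems. An entry $e$ corresponds to the signal level $\epsilon=N^{-1/(2e)}$. The last row gives the largest tree used in [7], which applies to general block models with distinct degrees.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 20 | 100 |
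|---|---|---|---|---|---|---|---|---|---|---|
| Counting, $e_k$ | 4 | **4** | 5 | 6 | 6 | 6 | 7 | 7 | 10 | 24 |
| Learning, $f_k$ | 5 | 5 | 6 | 6 | **7** | 7 | 7 | 8 | 11 | 24 |
| Stars and bistars | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 | 39 | 199 |

Table 1: Exact orders, with the two exceptions in bold.

For example, when $N^{-1/12}\ll\epsilon\ll N^{-1/14}$, the number of cliques is estimable for $K=7$, but the parameters of seven cliques are not.

The restriction to almost every model cannot be removed. Splitting a clique as in the proof of Theorem 5 preserves all tree densities. By Lemma 2, the split is invisible whenever $\epsilon$ is polynomially small.

A lower bound of order $\sqrt k$ holds for *every* model. If $k>D_e$ with $e\ge4$, the evaluations on $V_e$ are dependent, so we can move the weights with $M_e$ fixed until one vanishes. By Lemma 2, the resulting smaller model is indistinguishable from the original when $N\epsilon^{2e+2}\to0$. For large $k$ one can take $e=\sqrt{2k}-O(1)$.

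## 5. CONCLUSION

For almost every model of the form proposed in [9], the number, sizes and weights of the cliques can be estimated polynomially far below the spectral condition, although the memberships cannot. Theorems 5 and 9 give the exact limits for a fixed number of cliques and known $p$ and $\epsilon$. The results are asymptotic, and we have not treated a number of cliques that grows with $N$.
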